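# PSPACE-hardness of multi-item inventory control with a shared capacity and the limits of approximate dynamic programming

Claude

*Autonomous unpublished manuscript*

**Keywords:** Approximate dynamic programming; Multi-item inventory; Shared capacity; Computational complexity; Interactive proofs

## Abstract

Multi-item inventory control with a shared capacity is a standard benchmark for approximate dynamic programming (ADP). Its orders are continuous, its dynamics are linear and its value functions are convex. We prove that it is nevertheless intractable in the worst case, when the number of items and the finite horizon $T$ are part of the input.

First, approximating the optimal cost within a factor $1+T^{-10}$ is PSPACE-hard even if no datum depends on time. Here the demand vectors are i.i.d., with components that may be correlated, and the shared capacity is the only upper bound on the orders. All items have the same holding cost and the same, polynomially large, backorder cost.

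Second, if the set of items that can be ordered varies with time, approximation within a factor $T^{1/2-\delta}$ is PSPACE-hard for every fixed $\delta\in(0,1/2)$. This holds with mutually independent two-point demands, holding cost 1 and backorder cost 2.

Consequently, unless the polynomial hierarchy collapses, policies with these guarantees do not always have representations of polynomial size. In the first setting the same is true of uniformly accurate value function approximations, whatever the sample, the architecture and the training time.

## 1. Introduction

Suppose that $n$ items are stocked over $T$ periods, and that their levels evolve as

$$w_{t+1}=w_t+u_t-d_t,\qquad t=0,\dots,T-1. \tag{1}$$

Negative levels represent backorders. The demand vectors $d_t\ge0$ are independent across periods. The order $u_t$ is chosen after observing $d_0,\dots,d_{t-1}$, in the set

$$U_t=\Big\{u\in\mathbb R^n:\ 0\le u_i\le u^{\max}_{t,i},\ \sum_i u_i\le U^{\max}\Big\}.$$

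Writing $(x)_+=\max(x,0)$, the objective is to minimize

$$J=\mathrm E\sum_{t=0}^{T-1}h(w_{t+1}),\qquad h(w)=\sum_{i=1}^n\big[\omega_i(w_i)_++\gamma_i(-w_i)_+\big]. \tag{2}$$

The minimum is denoted by $J^\circ$.

This model goes back to Evans [1]. Optimal policies have been described for identical items and for two items [2,3], while the general case is treated by heuristics [4]. With demand forecasts added to the state, it has become a test problem for continuous-state ADP, where it has been solved with regression splines [5], neural networks [6] and Nadaraya–Watson (NW) models on low-discrepancy samples [7].

The last of these works, by Cervellera, Gaggero and Macciò, is our starting point. It proves that NW models reach any prescribed accuracy once the sample is large enough, and it offers low-discrepancy sampling as a remedy for the exponential growth of regular grids. It leaves open the question behind this line of research: can some combination of sample and approximator solve the inventory problem with an effort that is polynomial in the number of items?

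Known lower bounds do not settle this question. Those in [8,9] concern general systems accessed through an oracle, and those in [10] concern particular cutting-plane algorithms. For one item, exact solution is #P-hard, but there is a fully polynomial approximation scheme [11]. A factor 2 is attainable for one item with capacities and correlated demands [12].

Several PSPACE-hardness, EXP-hardness and APX-hardness results for stochastic control rely on features that (1) lacks. These include probabilities that depend on the decisions [13], the discrete decisions of queueing networks [14], and the indivisible assignments of online matching [15,16]. For an online allocation problem with divisible goods, exact solution has recently been shown to be #P-hard [17].

Problem (1)–(2) is a multistage stochastic linear program with exogenous noise, a class whose complexity is discussed in [13,18]. Hardness of that class would not imply hardness of (1)–(2). A general linear program can contain arbitrary constraints, whereas here the items interact through a single sum.

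This paper makes three contributions.

- The time-homogeneous problem is PSPACE-hard to approximate within a factor $1+T^{-10}$ (Theorem 1). The instances have i.i.d. demand vectors with correlated components, constant capacity and costs common to all items, with a large ratio of backorder to holding cost. Thus there is no fully polynomial approximation scheme unless P = PSPACE.
- With time-varying bounds $u^{\max}_{t,i}\in\{0,1\}$, the problem is PSPACE-hard to approximate within a factor $T^{1/2-\delta}$ (Theorem 2). Here all demands are mutually independent, and $\omega_i=1$, $\gamma_i=2$ as in the experiments of [7].
- Unless the polynomial hierarchy collapses, policies with these guarantees cannot always be represented in polynomial size. In the setting of Theorem 1, neither can accurate value functions (Corollaries 1 and 2).

Two ingredients are borrowed. The first is the interactive proof for PSPACE [19–21], which has recently been used to prove hardness of a causal distance between randomized computations [22]. The second is the use of rare arrivals to test clauses, which we take from Papadimitriou, Pollner, Saberi and Wajc [15]. The new part is the way in which the inventory system is made to run such a proof. In Theorem 1 the demand law and the initial stock alone must provide a clock, a record of past random events and arbitrary linear equations. In Theorem 2 unbiased random bits must be extracted from independent demands, although a controller can always act as if an absent demand had occurred.

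Section 2 fixes the computational model, and Section 3 prepares the interactive proof. Section 4 proves the two theorems. Section 5 draws the consequences for ADP, and Section 6 lists what remains open.

## 2. Review of the dynamic programming formulation

The value functions satisfy $J_T^\circ=0$ and

$$J_t^\circ(w)=\min_{u\in U_t}\mathrm E\big[h(w+u-d_t)+J_{t+1}^\circ(w+u-d_t)\big], \tag{3}$$

and $J^\circ=J_0^\circ(w_0)$. They are convex. We regard a policy as a sequence of functions of the past demands.

The forecasting model of [7] reduces to (1) when its forecasts are held constant and its random factors are given a suitable law. Writing the capacity constraint as a strict inequality, as is done there, does not change the infimum. The smoothed cost used there differs from $h$ by at most $\xi\sum_i(\omega_i+\gamma_i)$, where $\xi$ is the smoothing parameter. The gaps proved below therefore persist for polynomially small $\xi$.

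An instance consists of $T$, integer costs, integer bounds and an integer vector $w_0$. It also lists, for each $t$, the integer values of $d_t$ with their rational probabilities. Its *size* is its length when all integers, including numerators and denominators, are written in unary. Our results are thus hardness results in the strong sense.

To approximate $J^\circ$ within a factor $\rho$ means to output a number in $[J^\circ,\rho J^\circ]$. For the complexity classes we refer to [23].

**Lemma 1.** *Let $c$ be the largest cost coefficient and $N$ a positive integer. Restricting all orders to multiples of $1/N$ increases the optimal cost by at most $cnT^2/N$.*

**Proof.** Round down every order of an optimal policy. Feasibility is preserved, and every level changes by at most $T/N$. □

On this grid, (3) can be evaluated recursively in polynomial space. Hence approximating $J^\circ$ to a given absolute accuracy is no harder than PSPACE.

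## 3. Interactive proofs and linear games

This section turns a quantified Boolean formula into a game with continuous decisions and linear equations. It is preparatory, and it rests on standard material.

### 3.1. A verifier with little memory

**Definition 1.** A *verifier* consists of finite sets $Q_0,\dots,Q_M$, maps $\tau_s:Q_{s-1}\times\{0,1\}\to Q_s$, and a label for each step $s$. The set $Q_0$ is a singleton, and $Q_M=\{\text{accept},\text{reject}\}$. At step $s$ the current state $v$ becomes $\tau_s(v,c)$, where the bit $c$ depends on the label.

- At a *message* step, $c$ is chosen by a prover who has seen all earlier bits.
- At a step labeled by the name of a *coin*, $c$ is the value of that coin. This is a fair bit, drawn publicly at the first step with that label and read again at later ones.

**Lemma 2.** *From a quantified Boolean formula one can compute in polynomial time the tables of a verifier with the following properties. If the formula is true, some prover is accepted for all values of the coins. If it is false, every prover is accepted with probability at most $1/2$.*

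**Proof.** We check that Shen's protocol [21] (see also [23, Ch. 8]) has the required form.

Assume that the formula has a 3-CNF matrix. Replace each occurrence of a variable by a new innermost existential variable, and join the variable and its copies by a cycle of implications. Every variable then occurs in at most three clauses. The product $P$ of the clause polynomials has degree at most three in each variable.

The protocol applies to $P$ a fixed sequence of polynomially many operators, say $I$, of the forms

$$G\mapsto G_0G_1,\qquad G\mapsto1-(1-G_0)(1-G_1),\qquad G\mapsto(1-y)G_0+yG_1.$$

Here $G_c$ denotes $G$ with one variable $y$ set to $c$. All variables are linearized before each quantifier is applied, so all individual degrees remain at most three.

Work over a field of order $2^\ell\in[6I,12I)$. The verifier holds a claimed value, initially 1, and removes the operators from the outside in. For each operator, the prover sends a univariate polynomial $g$ of degree at most three. The verifier checks the claim against $g(0)$, $g(1)$ and, for a linearization, the current value of $y$. It then draws a new value of $y$ and replaces the claim by $g(y)$. At the end it compares the claim with $P$ at the current values. Completeness is perfect, and the soundness error is at most $3I/2^\ell\le1/2$.

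The current value of each variable is a block of $\ell$ coins whose names are known in advance. It can therefore be read again instead of being stored. The polynomial $P$ is evaluated one clause at a time. The verifier needs only a bounded number of field elements and a flag for failed checks, so each $Q_s$ has $2^{O(\ell)}$ elements. This is polynomial. □

We append a message step that leaves the verdict unchanged.

### 3.2. Linear games

**Definition 2.** A *linear game* has $K$ rounds and a list of equations. In round $k$ a fair bit $r_k$ is revealed, and the player then chooses $z_k\in[0,1]$.

A *literal* is either a variable $\xi\in\{r_1,z_1,\dots,r_K,z_K\}$ or its complement $1-\xi$. An equation $(S,b)$ requires the literals of a nonempty set $S$ to sum to an integer $b\in[0,|S|]$. Each variable occurs at most once in $S$. The set of complementary literals is denoted by $\bar S$. The *violation* $V(r,z)$ is the sum of the absolute residuals of all equations.

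A strategy may use additional information, provided that each $r_k$ is independent of everything known or decided before round $k$.

**Lemma 3.** *From a quantified Boolean formula one can compute in polynomial time a linear game such that:*

*(i) if the formula is true, a strategy with values in $\{0,1\}$ achieves $V=0$ for all $r$;*

*(ii) if it is false, every strategy has $\mathrm EV\ge1/2$.*

**Proof.** Take the verifier of Lemma 2. For each step $s$, introduce a block of consecutive rounds whose decisions are the numbers $f_s(v,c)$, with $v\in Q_{s-1}$ and $c\in\{0,1\}$. A coin first drawn at step $s$ is identified with the random bit of the first round of this block. The remaining random bits are unused.

Put $m_0=1$ on $Q_0$, and

$$m_s(v')=\sum_{(v,c):\,\tau_s(v,c)=v'}f_s(v,c).$$

The equations are:

- (a) $f_s(v,0)+f_s(v,1)=m_{s-1}(v)$, for all $s$ and $v$;
- (b) $\sum_v f_s(v,1)=\rho$ and $\sum_v f_s(v,0)=1-\rho$, whenever step $s$ reads the coin $\rho$;
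- (c) $m_M(\text{accept})=1$.

Complementing the variables on the right-hand sides puts these equations in the required form. For (i), let $f$ be the indicator of the path followed by the successful prover.

For (ii), let $G_s(v)\in[0,1]$ be the largest acceptance probability from state $v$ after step $s$, given the coins drawn so far. Define

$$\Phi_s=\sum_v m_s(v)G_s(v)=\sum_{v,c}f_s(v,c)\,G_s(\tau_s(v,c)),$$

where the second expression applies for $s\ge1$. Let $V_s$ be the violation of equations (a) and (b) at step $s$.

At a message step, $G_s(\tau_s(v,c))\le G_{s-1}(v)$, so $\Phi_s\le\Phi_{s-1}+V_s$.

At a step that reads $\rho$, the quantity $\sum_v f_s(v,1-\rho)$ is one of the residuals in (b). Therefore

$$\Phi_s\le\sum_v m_{s-1}(v)\,G_s(\tau_s(v,\rho))+V_s.$$

The numbers $m_{s-1}(v)$ are fixed before this step. Given the past, $G_s(\tau_s(v,\rho))$ has mean $G_{s-1}(v)$, whether the coin is new or old.

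In both cases $\mathrm E\Phi_s\le\mathrm E\Phi_{s-1}+\mathrm EV_s$. Finally, $\Phi_0\le1/2$, and $1-\Phi_M$ is at most the violation of (c). Summing over $s$ gives $\mathrm EV\ge1/2$. □

By appending idle rounds, we may assume that $K\ge2$, that there are at most $K$ equations, and that $K$ exceeds any fixed constant. Then, for any $\tilde r\in[0,1]^K$,

$$V(r,z)\le V(\tilde r,z)+K\sum_{k=1}^K|r_k-\tilde r_k|. \tag{4}$$

## 4. Hardness of the inventory problem

### 4.1. Time-homogeneous data

**Theorem 1.** *Consider the instances in which:*

*(i) the demand vectors are i.i.d., and the mean total demand is smaller than the capacity;*

*(ii) $U_t=\{u\ge0:\sum_iu_i\le2\}$ for all $t$;*

*(iii) $\omega_i=1$ and $\gamma_i=T^{13}$ for all $i$;*

*(iv) the size is bounded by a fixed polynomial in $T$.*

*On these instances, approximating $J^\circ$ within a factor $1+T^{-10}$ is PSPACE-hard.*

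*More precisely, from a quantified Boolean formula one can compute in polynomial time such an instance, with $n\le T$ and $T\ge384$, and a rational $C\in[0,6T^4]$ such that*

$$J^\circ\le C+\tfrac5{32}T^{-5}\ \text{ if the formula is true},\qquad J^\circ\ge C+\tfrac7{32}T^{-5}\ \text{ if it is false}. \tag{5}$$

The construction uses rare, large demands called *tests*. Clearing a backlog at a limited rate has a convex cost, so each test acts as a convex penalty on the total stock of the items that it hits.

There are three families of tests, of decreasing weight. The first forces the controller to stock items in a fixed sequence. The second forces it to record the ordinary demands in that stock. The third checks the equations of the game.

**Proof.** Take the game of Lemma 3, and set

$$T=96K^4,\qquad p=T^{-13},\qquad\alpha=T^{-4},\qquad\beta=T^{-6}.$$

*The instance.* For each variable $\xi$ there is a *pair* of items, one for the literal $\xi$ and one for $1-\xi$. The pairs of $r_k$ and $z_k$ are *due* in period $k$. Two further pairs, which belong to no variable, are due in period 0. We write $t(j)$ for the due period of pair $j$. All these items start at level zero.

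Two more items, $H_0$ and $H_1$, start at level $T$. Thus $n=4K+6$.

A test is a demand vector $a$ with support $S_a$ and weight $\lambda_a$. Put

$$\mu_k=\frac78-\frac{k}{8(K+1)},\qquad k=0,\dots,K+1,$$

so that $\mu_k\in[3/4,7/8]$. The tests are as follows.

1. For each pair $j$, one test demands two units of its first item and one unit of its second. Its weight is $\mu_{t(j)}$.
2. One test demands $T$ units of $H_1$ and one unit of each literal $r_1,\dots,r_K$. Another demands $T$ units of $H_0$ and one unit of each literal $1-r_1,\dots,1-r_K$. Both have weight $\alpha$.
3. For each equation $(S,b)$, one test has support $S$ and total demand $2K+b$. Another has support $\bar S$ and total demand $2K+|S|-b$. Both have weight $\beta$. Their entries on the support are any positive integers with these totals, which exist because $|S|\le2K$.

There are at most $T$ tests, and each has total demand at most $2T$.

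In every period, test $a$ occurs with probability $p\lambda_a$. Otherwise the demand is *ordinary*: it is one unit of $H_0$ or one unit of $H_1$, with equal probabilities. Conditions (i)–(iv) hold.

It is convenient to generate independent fair bits $r_1,r_2,\dots$ first. The ordinary demand of period $k-1$ falls on $H_{r_k}$, and it is then independently replaced by a test with the above probabilities.

*Step 1: removing the tests.* Consider the auxiliary system in which all demands are ordinary. Its levels are never negative. Write $y_t=w_t+u_t$, and define

$$D_a(y)=\sum_{i\in S_a}(a_i-y_i),\qquad\Psi_{a,\nu}(D)=\sum_{k=0}^{\nu-1}\mathrm E\,(D-Z_{a,k})_+.$$

For families 1 and 3, $Z_{a,k}=2k$. For family 2, $Z_{a,k}$ is the sum of $k$ independent variables, each uniform on $\{1,2\}$. Thus $Z_{a,k}$ is distributed as the capacity of $k$ periods minus their ordinary demand on $S_a$. For $\nu\le T$, the function $\Psi_{a,\nu}$ is nonnegative, convex and $T$-Lipschitz.

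The auxiliary cost of a policy is

$$A=\mathrm E\sum_{t=0}^{T-1}\Big[\sum_iw_{t+1,i}+\sum_a\lambda_a\Psi_{a,T-t}\big(D_a(y_t)\big)\Big]. \tag{6}$$

The total stock is at most $4T$, and each $\Psi$ term is at most $2T^2$. Hence $A\le6T^4$.

Any policy for the original system defines an auxiliary policy, obtained by feeding it ordinary demands only. On the event that no test occurs, its cost is the holding cost in (6).

Now consider the event that the only test is $a$, in period $t$. At time $t+1+k$, the total level of $S_a$ is at most $-D_a(y_t)+Z_{a,k}$. Here $Z_{a,k}$ is determined by the demands after the test and is independent of $y_t$. The expected backorder cost on this event is therefore at least $p^{-1}\mathrm E\Psi_{a,T-t}(D_a(y_t))$.

These events are disjoint and independent of the bits. Their probabilities are at least $1-pT^2$ and $p\lambda_a(1-pT^2)$, respectively. It follows that

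$$J^\circ\ge(1-pT^2)\inf A\ge\inf A-6pT^6. \tag{7}$$

Conversely, call an auxiliary policy *regular* if it acts as follows. In each period $t\le K$ it orders a total of one unit for each of the two pairs due in $t$. It orders nothing else. Under such a policy, $y_{t,i}\le a_i$ for every test $a$ and every $i\in S_a$.

In the original system, follow a regular policy until the first test $a$. Then clear the backorders of $S_a$ at full capacity. If $a$ is in family 2, serve its item $H_c$ last, and keep ordering that item at full capacity afterwards. After a second test, order nothing.

If there is exactly one test, the total backlog at time $t+1+k$ is exactly $(D_a(y_t)-Z_{a,k})_+$.

On every path $\|w_t\|_1\le6T^2$. Hence the holding costs on paths with one test contribute at most $pT^2\cdot6T^3$. Paths with two or more tests contribute at most $(pT^2)^2\cdot6T^3/p$. Thus

$$J^\circ\le A+12pT^7\qquad\text{for every regular policy}. \tag{8}$$

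The error terms in (7) and (8) are both at most $T^{-5}/32$.

*Step 2: regular policies suffice.* Write $A=A_1+A_2+A_3$ according to the family of tests, including the holding costs in $A_1$. All regular policies have the same value $C_1$ of $A_1$.

For an arbitrary auxiliary policy, let $g_{t,j}$ be the total level of pair $j$ in $y_t$. It is nondecreasing in $t$. Let $g^*_{t,j}=\mathbf 1\{t\ge t(j)\}$, and let $e_t$ be the total quantity of $H_0$ and $H_1$ ordered in periods $0,\dots,t$. Put

$$\Delta_t=e_t+\sum_j|g_{t,j}-g^*_{t,j}|,\qquad\eta=\frac1{8(K+1)}.$$

We claim that

$$A_1\ge C_1+\eta\,\mathrm E\sum_{t=0}^{T-1}\Delta_t. \tag{9}$$

For $t\le T-2$, period $t$ contributes to $A_1$ a constant plus $e_t+\sum_j\sigma_j(g_{t,j})$, where

$$\sigma_j(g)=g+\mu_{t(j)}\big[(3-g)_++(1-g)_+\big].$$

Set $\kappa_k=2\mu_k-1\ge1/2$, so that $\kappa_k-\kappa_{k+1}=2\eta$. The convex function $\sigma_j$ has slope $-\kappa_{t(j)}$ on $(0,1)$, and slope at least $1/8$ on $(1,\infty)$. Let $X_t$ be the excess of the contribution of period $t$ over its value under a regular policy.

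For $t\le K$, the capacity constraint gives $\sum_jg_{t,j}\le2(t+1)=\sum_jg^*_{t,j}$. With $\theta=(\kappa_t+\kappa_{t+1})/2$, we obtain

$$X_t\ge e_t+\sum_j\big[\sigma_j(g_{t,j})-\sigma_j(g^*_{t,j})+\theta(g_{t,j}-g^*_{t,j})\big]\ge\eta\Delta_t.$$

The last inequality holds because, on $[0,\infty)$, the function $\sigma_j(g)+\theta g$ increases at rate at least $\eta$ as $g$ moves away from $g^*_{t,j}$.

For $K<t\le T-2$, the slopes give

$$X_t\ge e_t+\sum_j\big[\tfrac12(1-g_{t,j})_++\tfrac18(g_{t,j}-1)_+\big]\ge\tfrac18\Delta_t.$$

In the last period, $\sigma_j(g)$ is replaced by $g+\mu_{t(j)}(3-g)_+$. Hence

$$X_{T-1}\ge e_{T-1}+\sum_j\big[\tfrac18(g_{T-1,j}-1)_+-\tfrac14(1-g_{T-1,j})_+\big].$$

Since $g_{T-1,j}\ge g_{T-2,j}$, the last two displays imply

$$X_{T-2}+X_{T-1}\ge\tfrac18(\Delta_{T-2}+\Delta_{T-1}).$$

This proves (9).

Now define a regular policy as follows. In period $t(j)$, it gives the first item of pair $j$ the minimum of 1 and that item's level in $y_{t(j)}$. It gives the rest of the unit to the second item. This uses no future information. Denote its levels after ordering by $\hat y_t$.

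On pair $j$, the $\ell^1$ distance between $y_t$ and $\hat y_t$ is:

- $g_{t,j}$ before the due period;
- $|g_{t(j),j}-1|$ in the due period;
- at most $|g_{t,j}-1|+2|g_{t(j),j}-1|$ afterwards, because the levels are nondecreasing.

On $H_0$ and $H_1$ together, the distance is $e_t$. Consequently,

$$\sum_t\|y_t-\hat y_t\|_1\le3T\sum_t\Delta_t.$$

Families 2 and 3 contain at most $T$ tests. Each has weight at most $\alpha$ and a $T$-Lipschitz penalty. Passing to $\hat y$ therefore increases $A_2+A_3$ by at most $3\alpha T^3\,\mathrm E\sum_t\Delta_t$. Since $3\alpha T^3=3/T\le\eta$, inequality (9) shows that $A$ does not increase. The infimum of $A$ may thus be taken over regular policies.

*Step 3: regular policies play the game.* Let $\tilde r_k$ and $z_k$ be the quantities that a regular policy orders of the literal items $r_k$ and $z_k$. They depend only on $r_1,\dots,r_k$. Put

$$v_k=\sum_{s\le k}(r_s-\tilde r_s),\qquad v_0=0.$$

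We use the following elementary fact. If the slope of a convex function $\Psi$ jumps by $c$ at $x$, then

$$\Psi(x+v)+\Psi(x-v)\ge2\Psi(x)+c|v|. \tag{10}$$

For $t\le K$, the two tests of family 2 have $D_a(y_t)=K\pm v_t$. They share the same function $\Psi_{a,T-t}$.

Since $T-t>K$, the jump of its slope at $K$ is the probability that the walk $Z_{a,k}$ visits $K$. The walk can miss $K$ only by taking a step of length two from $K-1$. The jump is therefore at least $1/2$.

For $t>K$, the two arguments are

$$K+v_K+B_t\qquad\text{and}\qquad K-v_K+(t-K-B_t),$$

where $B_t=r_{K+1}+\dots+r_t$. The variables $B_t$ and $t-K-B_t$ have the same law and are independent of $v_K$. By convexity, the expected sum of the two penalties is smallest when $v_K=0$.

Let $C_2$ be the value of $A_2$ when $\tilde r=r$. We have shown that

$$A_2\ge C_2+\frac\alpha2\,\mathrm E\sum_{k=1}^K|v_k|. \tag{11}$$

For $t\ge K$, the two tests of an equation have $D_a(y_t)=2K\pm\varepsilon$, where $\varepsilon$ is the residual of that equation at $(\tilde r,z)$. Their penalty has a slope jump of 1 at $2K$ whenever $T-t>K$. There are $T-2K\ge T/2$ such periods with $t\ge K$.

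Let $C_3$ be the contribution of periods $t\ge K$ to $A_3$ when every argument equals $2K$. By (10),

$$A_3\ge C_3+\frac{\beta T}2\,\mathrm EV(\tilde r,z). \tag{12}$$

In each of the first $K$ periods, family 3 has at most $2K$ tests. Each has $D_a\le4K$ and hence penalty at most $6K^2$. Thus, if $V(\tilde r,z)=0$ always, then

$$A_3\le C_3+12\beta K^4=C_3+\beta T/8. \tag{13}$$

*Step 4: the gap.* Put $C=C_1+C_2+C_3$. It is an explicit sum of binomial expectations and can be computed in polynomial time. Every regular policy has $A\ge C$, so $C\le6T^4$.

If the formula is true, take $\tilde r=r$ and the strategy of Lemma 3(i). Then $A\le C+T^{-5}/8$.

If it is false, note that $\sum_k|r_k-\tilde r_k|\le2\sum_k|v_k|$ and that $\alpha\ge2K\beta T$. Combining (4), (11) and (12), every regular policy satisfies

$$A\ge C+\frac{\beta T}2\,\mathrm EV(r,z)\ge C+\frac{T^{-5}}4.$$

Together with (7), (8) and Step 2, these two bounds give (5).

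Finally, in the true case,

$$(1+T^{-10})J^\circ\le J^\circ+7T^{-6}\le C+\tfrac6{32}T^{-5}. \tag{14}$$

An approximation within the stated factor therefore decides the formula. □

### 4.2. Independent demands and large approximation factors

The gap in Theorem 1 is small in relative terms, because even the best policy pays for holding stock and for the tests. Item-specific order bounds allow almost all of this cost to be removed. They also allow all demands to be independent.

**Theorem 2.** *Fix $\delta\in(0,1/2)$. Consider the instances in which:*

*(i) in each period at most one item can have a nonzero demand, and this demand is an integer multiple of a possibly degenerate Bernoulli variable;*

*(ii) $U^{\max}=1$ and $u^{\max}_{t,i}\in\{0,1\}$, with at most two nonzero bounds in each period;*

*(iii) $\omega_i=1$ and $\gamma_i=2$ for all $i$;*

*(iv) the size is bounded by a fixed polynomial in $T$.*

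*On these instances, approximating $J^\circ$ within a factor $T^{1/2-\delta}$ is PSPACE-hard.*

Independence creates a difficulty. A test can verify that a demand which occurred has been recorded, but it cannot verify that a recorded demand occurred. We therefore run many copies of the game and limit the total number of recorded demands.

**Proof.** Take the game of Lemma 3, and put $R=8K^5$. The horizon has four phases. Only the demands and orders explicitly mentioned are allowed.

*Phase 1.* Run $R$ copies of the game, one after another. Each copy has a pair of initially empty items for each variable. It also has, for each round, a *coin item* with initial level 1.

Round $k$ of a copy takes three periods:

1. its coin item receives a Bernoulli$(1/2)$ demand $r_k$;
2. the pair of $r_k$ may be ordered;
3. the pair of $z_k$ may be ordered.

Let $y$ be the vector of levels at the end of this phase, and write $y(S)=\sum_{i\in S}y_i$. In each copy, let $\tilde r_k$ and $z_k$ be the levels of the literal items $r_k$ and $z_k$. The complementary items have levels at most $1-\tilde r_k$ and $1-z_k$. The coin item has level $1-r_k$.

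Consider the following inequalities, all of the form $y(S)\ge b$ with integer $b\in[0,|S|]$.

- (a) For every copy and every equation $(S,b)$, require $y(S)\ge b$ and $y(\bar S)\ge|S|-b$.
- (b) For every copy and round, require the coin item and the literal item $r_k$ to have total level at least 1.
- (c) Require the literal items $1-r_k$, over all copies and rounds, to have total level at least $RK/2-K^4$.

Let $W_a$, $W_b$ and $W_c$ be the sums of the shortfalls $(b-y(S))_+$ in these three groups. Let $W$ be their sum.

If the formula is true, play the strategy of Lemma 3(i) in each copy, with $\tilde r=r$ and one unit in every pair. Then (a) and (b) always hold. By Hoeffding's inequality, (c) fails with probability at most

$$\exp\big(-2K^8/(RK)\big)=e^{-K^2/4}.$$

Suppose that the formula is false, and consider any policy. Summing over the copies, and over the rounds where appropriate, we have

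$$\sum V(\tilde r,z)\le W_a,\qquad\sum(r_k-\tilde r_k)_+=W_b,\qquad\mathrm E\sum(\tilde r_k-r_k)\le\mathrm EW_c+K^4.$$

The last inequality uses $\mathrm E\sum r_k=RK/2$. Apply Lemma 3(ii) and (4) to each copy, and use $|x|=2(x)_+-x$. This gives

$$R/2\le\mathrm EW_a+K\big(2\mathrm EW_b+\mathrm EW_c+K^4\big)\le2K\,\mathrm EW+R/8.$$

In particular,

$$\mathrm EW\ge1. \tag{15}$$

*Phase 2.* Treat the inequalities one after another. For each inequality $y(S)\ge b$, introduce an initially empty item $G$.

In one period, $G$ receives a demand of $b$ with probability $p$, in which case we say that the inequality is *tested*. Then, for each $i\in S$, there is one period in which $i$ receives a unit demand and both $i$ and $G$ may be ordered.

These periods let the controller convert stock of $S$ into stock of $G$. They cannot increase the level of any item of Phase 1.

*Phase 3.* Each item of Phase 1 has one period in which it receives a unit demand and may be ordered. The controller can thereby remove a surplus of at most one unit, but it cannot reduce a backlog.

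*Phase 4.* There are no demands and no orders until time $T$.

Let $P$ be the length of the first three phases. It is polynomial in $K$. The number of inequalities and the sum of their right-hand sides are each at most $P$. On every path $\|w_t\|_1\le4P$, so each period costs at most $8P$. Choose

$$m=(49P^3)^{\lceil1/(2\delta)\rceil},\qquad T=m^2,\qquad p=1/m.$$

Conditions (i)–(iv) hold. As $T$ is polynomial in $K$, we may assume that $Te^{-K^2/4}\le1$.

If the formula is true, use the strategy above in Phase 1. In Phase 2, replace each unit demanded, except when $G$ has a backlog. In that case, divert to $G$ the smaller of that backlog and the available stock of $i$. In Phase 3, bring every item of Phase 1 to zero.

If (c) holds and at most one inequality is tested, all levels are zero throughout Phase 4. Hence

$$J^\circ\le8P^2+8PT\big(P^2p^2+e^{-K^2/4}\big)\le24P^3.$$

If the formula is false, consider the event that a given inequality $y(S)\ge b$ is the only one tested. It is independent of Phase 1 and has probability at least $p(1-p)^P\ge p/2$.

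On this event, the total level of $S\cup\{G\}$ at the end of Phase 3 is at most $y(S)-b$. A backlog of at least $(b-y(S))_+$ then persists for $T-P\ge T/2$ periods, at unit cost 2. Summing over these disjoint events and using (15), we obtain

$$J^\circ\ge\frac p2\,T\,\mathrm EW\ge\frac m2.$$

In the true case, on the other hand,

$$T^{1/2-\delta}J^\circ\le24P^3m^{1-2\delta}\le\tfrac{24}{49}m. \tag{16}$$

The two cases are therefore distinguished by an approximation within the stated factor. □

## 5. Consequences for approximate dynamic programming

An ADP method may spend a long time off line, so hardness of computing $J^\circ$ does not by itself exclude a small, accurate model. The following corollaries address this possibility.

A model is measured by the size of a Boolean circuit that evaluates it. This covers NW models, splines and neural networks with polynomially many parameters of polynomial bit length, evaluated to polynomial precision.

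**Corollary 1.** *Suppose that one of the following statements holds.*

*(i) Every instance in Theorem 1 has a policy of polynomial size with cost at most $(1+T^{-10})J^\circ$.*

*(ii) For some fixed $\delta\in(0,1/2)$, every instance in Theorem 2 has a policy of polynomial size with cost at most $T^{1/2-\delta}J^\circ$.*

*Then PSPACE = MA, and the polynomial hierarchy collapses. If such policies can also be found in randomized polynomial time, then PSPACE = BPP.*

**Proof.** Any circuit defines a feasible policy once infeasible outputs are replaced by zero. Its cost is polynomially bounded on every path. Simulation therefore estimates its expected cost to any inverse-polynomial accuracy in polynomial time.

For a true formula, the assumed policy satisfies the bound in (14) or (16). For a false formula, every policy costs at least $C+\frac7{32}T^{-5}$ or $m/2$, respectively. The policy is thus a certificate that can be checked by a randomized polynomial-time algorithm. If it can also be found in randomized polynomial time, no certificate is needed. □

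For a positive integer $N$, let $X_t^N$ be the set of states whose components are multiples of $1/N$ and which satisfy

$$\|w\|_1\le\|w_0\|_1+t(U^{\max}+d^{\max}).$$

Here $d^{\max}$ is the largest total demand in one period.

**Corollary 2.** *Suppose that, for every instance in Theorem 1 and every $N$, there are functions $\hat J_0,\dots,\hat J_{T-1}$ such that*

$$|\hat J_t(w)-J_t^\circ(w)|\le1/N\qquad\text{for all }t\text{ and all }w\in X_t^N.$$

*Suppose also that they are computed by circuits of size polynomial in $N$ and in the size of the instance. Then $\mathrm{PSPACE}=\Sigma_2^p$.*

**Proof.** Take $N=T^{22}$ and $\hat J_T=0$. To certify that a formula is false, guess the circuits. Check that

$$\hat J_0(w_0)\ge C+\tfrac7{32}T^{-5}-1/N.$$

Check also that, for every $t$, every $w\in X_t^N$ and every $u\in U_t$ whose components are multiples of $1/N$,

$$\hat J_t(w)\le\mathrm E\big[h(w+u-d_t)+\hat J_{t+1}(w+u-d_t)\big]+2/N. \tag{17}$$

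The next state belongs to $X_{t+1}^N$, and the expectation has polynomially many terms. This is therefore a $\Sigma_2^p$ predicate.

For a false formula, accurate circuits pass both checks, by (3) and (5).

Conversely, (17) implies that every policy on the grid costs at least $\hat J_0(w_0)-2T/N$. By Lemma 1, circuits that pass both checks certify that

$$J^\circ\ge C+\tfrac7{32}T^{-5}-\frac{1+2T+T^{16}}{N}>C+\tfrac5{32}T^{-5}.$$

By (5), the formula is then false. Since PSPACE is closed under complementation, the claim follows. □

Corollary 2 complements the convergence theorem of [7]. Sufficiently large low-discrepancy samples do make NW models accurate. Unless the polynomial hierarchy collapses, however, no models of polynomial size achieve inverse-polynomial accuracy on all these inventory instances. Adaptive samples, better bandwidths and different architectures cannot change this conclusion.

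## 6. Conclusions and open problems

The multi-item inventory problem with a shared capacity is PSPACE-hard to solve to inverse-polynomial accuracy, even with time-homogeneous data. With time-varying order bounds, it is PSPACE-hard to approximate within $T^{1/2-\delta}$, even with independent demands. Its worst-case difficulty for ADP therefore belongs to the problem itself, and persists despite convexity and continuous decisions.

The results let the number of items grow, and they do not conflict with the good performance observed on five items in [7]. Theorem 1 uses correlation among items and a large ratio of backorder to holding cost. Theorem 2 uses time-varying order bounds and demand laws. Neither covers the case in which the data are time-homogeneous and the demands are also independent across items, for instance lognormal.

We have not treated infinite horizons or constant-factor approximation in the setting of Theorem 1, and the exponents have not been optimized.
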